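\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\ft}{\mathsf t}
\newcommand{\sD}{\mathsf D}
\newcommand{\ct}{\mathbin{\lrcorner}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Arg}{Arg}
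\DeclareMathOperator{\diag}{diag}

\title{Bulk universality for sums of randomly permuted symmetric matrices with almost scalar diagonal-valued Cauchy transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be deterministic real symmetric matrices of size $N$ and bounded norm, and let $V$ be a uniform permutation matrix. We assume that the spectral laws of $A$ and $B$ converge to limits supported on at least three and two points respectively, and that the diagonals of their resolvents are scalar up to a squared Frobenius error $O(N^{1/2-\varepsilon})$. Fix an energy in the bulk of the free convolution at which the constant vector is not an approximate eigenvector. We prove that near this energy the eigenvalues of $A+VBV^{T}$ converge to the $\mathrm{Sine}_1$ process and the entries of the eigenvectors are asymptotically Gaussian. The number of eigenvalues below this energy has Gaussian fluctuations of variance $\pi^{-2}\log N$. The matrices may be sparse or dense. One example is a discrete torus with an added random perfect matching.
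\end{abstract}

\tableofcontents

\section{Introduction}

When one of two large matrices is conjugated by a Haar matrix, the spectral law of their sum approaches a free convolution \cite{Voi}. This statement has been refined down to the scale of a single eigenvalue. After the work of Kargin \cite{Kar}, Bao, Erd\H{o}s and Schnelli \cite{BES} obtained the rate $N^{-1+\varepsilon}$ in the bulk, and Che and Landon \cite{CL} proved that the local statistics are those of the Gaussian ensembles.

This article concerns the model
\[
H=A+VBV^{T},
\]
where $V$ is a uniform permutation matrix. Its global behaviour is governed by traffic independence \cite{Male} and by freeness over the diagonal \cite{ACDGM}. Imbert \cite{Imb} quantified the latter: under moment or sparsity conditions, and for a large spectral parameter, he bounded the distance between the diagonal of the resolvent of $H$ and that of the free sum over the diagonal. We ask how much of the fine theory of the Haar model survives when the only randomness is a permutation.

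Some condition is needed, since $H$ is diagonal when $A$ and $B$ are. Ours is stated in terms of the object studied in \cite{Imb}: the diagonals of the resolvents of $A$ and $B$ must be scalar, up to a squared Frobenius error $O(N^{1/2-\varepsilon})$. The error vanishes for circulant matrices and for vertex-transitive graphs, and the exponent $1/2$ cannot be reached. We also take $A$ and $B$ real symmetric and bounded, with limiting spectral laws supported on at least three and two points. Finally, we discard the energy at which the constant vector is an approximate eigenvector, if there is one.

At every other bulk energy $E$, Theorem \ref{thmA} shows that the eigenvalues of $H$ have the local limit of the Gaussian orthogonal ensemble (GOE). It also shows that the eigenvectors have Gaussian entries, and gives the law of the resolvent on the real axis. Under the same conditions, Theorem \ref{thmB} shows that the distribution function of the spectrum at $E$ differs from that of the free convolution of the spectral laws of $A$ and $B$ by an asymptotically Gaussian variable of size $\sqrt{\log N}/(\pi N)$.

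The closest earlier results are about graphs whose local limit is a tree. Local laws are known for random regular graphs \cite{BHY} and random lifts \cite{HX}, and Backhausz and Szegedy \cite{BS} proved that almost eigenvectors of random regular graphs are Gaussian, with a possibly degenerate variance. Bulk universality for random regular graphs of fixed degree was recently established by He, Huang and Wang \cite{HHW} and by OpenAI \cite{OAI1}, and extended to weak Anderson disorder in \cite{OAI2}. In our setting there is in general no tree, and no notion of neighbourhood: $A$ can be a torus $(\mathbb Z/k\mathbb Z)^d$, a Cayley graph of bounded degree, or a full matrix. One argument covers these cases and the Haar orthogonal model. It uses neither a previous local law nor Dyson Brownian motion. We do not treat complex Hermitian matrices, or matrices whose diagonal-valued transform stays far from scalar.

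Several ingredients have precedents. Switchings are combined with the rotation invariance of Gaussian eigenvector coordinates in \cite{HHW,OAI1}. We use the same two symmetries, and show that they generate a special unitary group. Our gluing process is a discrete relative of the method of random characteristics \cite{vSW}, and of the recursive decompositions of Haar matrices in \cite{Ner,BHNY}. Proposition \ref{prop:forms} plays the role that the eigenvector moment flow \cite{BY} plays for Wigner matrices. Recovering a point process from a conjugation invariant infinite matrix is an idea of \cite{OV,BO}. For the general appearance of the Cauchy law on the real axis, see \cite{AW}.

\paragraph{Organization of the paper}
Section 2 recalls subordination and states the two theorems. Section 3 builds $H$ by gluing $A$ and $B$ one vertex at a time. Section 4 introduces the averages that we follow along this process, explains what the assumptions say about them, and gives examples. Section 5 contains the proofs, and the appendix a lemma on symmetric unitary matrices.

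\section{Statement of the main theorems}

\subsection{Notions of free probability}

For a probability measure $\mu$ on $\R$, let $m_\mu(z)=\int(x-z)^{-1}\dd\mu(x)$. For a real symmetric matrix $X$, let $\mu_X$ be its empirical spectral law and $m_X=m_{\mu_X}$. Its \emph{diagonal-valued Cauchy transform} is $G_X(z)=\Delta((X-z)^{-1})$, where $\Delta$ erases the off-diagonal entries. Our sign is opposite to that of \cite{Imb}. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for a vector of ones.

We use the subordination theorem in the following form \cite{BB}. Let $\mu_1,\mu_2$ be compactly supported. For $z\in\C^+$, the system
\begin{equation}\label{sub}
m_{\mu_1}(\omega_1)=m_{\mu_2}(\omega_2)=-\frac1{\omega_1+\omega_2-z}
\end{equation}
has a unique solution $(\omega_1(z),\omega_2(z))\in(\C^+)^2$. It is analytic in $z$, it satisfies $\omega_j(\ii y)\sim\ii y$ as $y\to\infty$, and the common value in \eqref{sub} is $m(z):=m_{\mu_1\boxplus\mu_2}(z)$.

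\begin{definition}
A real number $E$ is a \emph{bulk point} if $m(E):=\lim_{y\downarrow0}m(E+\ii y)$ exists and belongs to $\C^+$. We then set $\varrho(E)=\Im m(E)/\pi$.
\end{definition}

Given a solution of \eqref{sub} with common value $m$, put
\begin{equation}\label{fj}
y_j=\Im\omega_j,\qquad f_j(x)=\sqrt{\frac{y_j}{y_{3-j}}}\Big(\frac1{m(x-\omega_j)}-1\Big).
\end{equation}

\begin{lemma}\label{lem:bulk}
Suppose that the supports of $\mu_1$ and $\mu_2$ have at least three and two points respectively, and let $E$ be a bulk point. Then $\omega_1,\omega_2$ extend analytically to a neighbourhood of $E$, with values in $\C^+$. At $z=E$ we have $\int|f_j|^2\dd\mu_j=1$, and the numbers $\theta_j=\int f_j^2\dd\mu_j$ satisfy $|\theta_1|<1$ and $|\theta_2|\le1$. If $\mu_A\to\mu_1$ and $\mu_B\to\mu_2$ weakly, then for large $N$ the subordination functions of $(\mu_A,\mu_B)$ extend to a fixed neighbourhood of $E$, where they converge uniformly to $\omega_1,\omega_2$.
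\end{lemma}

\begin{proof}
Taking imaginary parts in \eqref{sub} gives
\[
\int\Big|\frac1{m(x-\omega_j)}-1\Big|^2\dd\mu_j(x)=\frac{y_{3-j}-\Im z}{y_j}.
\]
As $z\to E$ vertically, the $\omega_j$ stay bounded and $y_1+y_2$ has a positive limit. Take a limit point. One of the $y_j$ is positive. For this $j$ the left side is positive, because $\mu_j$ is not a point mass, so $y_{3-j}>0$ too. This yields a solution of \eqref{sub} in $(\C^+)^2$ at $z=E$, with $\int|f_j|^2\dd\mu_j=1$.

If $|\theta_1|=1$, then $f_1$ maps the support of $\mu_1$ into a line. This is impossible, since $f_1$ maps $\R$ injectively into a circle. The Jacobian of the equations $-1/m_{\mu_j}(\omega_j)=\omega_1+\omega_2-z$ is $\theta_1\theta_2-1\ne0$. The implicit function theorem, the locally uniform convergence of $m_A$ and $m_B$, and uniqueness in \eqref{sub} give the remaining statements.
\end{proof}

\subsection{Main theorems and sketch of the proof}

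From now on $A$ and $B$ are deterministic real symmetric matrices of size $N$, and $V$ is a uniform permutation matrix. The eigenvalues of $H=A+VBV^T$ are $\lambda_1,\dots,\lambda_N$.

\begin{assumption}\label{H1}
The norms of $A$ and $B$ are bounded uniformly in $N$, and $\mu_A\to\mu_1$, $\mu_B\to\mu_2$ weakly. The supports of $\mu_1$ and $\mu_2$ have at least three and two points respectively.
\end{assumption}

\begin{assumption}\label{H2}
There is $\varepsilon_0>0$ such that, uniformly for $\omega$ in each compact subset of $\C^+$,
\[
\|G_A(\omega)-m_A(\omega)I\|_F^2+\|G_B(\omega)-m_B(\omega)I\|_F^2=O(N^{1/2-\varepsilon_0}).
\]
\end{assumption}

\begin{assumption}\label{H3}
The energy $E$ is a bulk point of $\mu_1\boxplus\mu_2$, and
\[
\liminf_{N\to\infty}\frac1{N^2}\sum_{i,j}\big((A\one)_i+(B\one)_j-E\big)^2>0.
\]
\end{assumption}

The average in Assumption \ref{H3} equals $N^{-1}\E\|(H-E)\one\|^2$. We denote by $\mathrm{Sine}_1$ the limit of the GOE eigenvalue process at the centre of the spectrum, scaled to have unit intensity.

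\begin{theorem}\label{thmA}
Under Assumptions \ref{H1}, \ref{H2} and \ref{H3}, the following hold as $N\to\infty$.
\begin{enumerate}
\item The point process $\sum_k\delta_{N\varrho(E)(\lambda_k-E)}$ converges in law to $\mathrm{Sine}_1$, for the vague topology.
\item Fix $K>0$, and let $\mathcal U$ be the set of real unit vectors in the spectral subspace of $H$ for $[E-K/N,E+K/N]$. With $W_2$ the quadratic Wasserstein distance and $\sup\varnothing=0$,
\[
\sup_{u\in\mathcal U}W_2\Big(\frac1N\sum_i\delta_{\sqrt Nu_i},\,\mathcal N(0,1)\Big)\longrightarrow0\quad\text{in probability.}
\]
\item With probability tending to one, $H-E$ is invertible. If $i_1,\dots,i_\ell$ are independent uniform indices, independent of $V$, then the matrix
\[
\Big(\frac{(H-E)^{-1}_{i_ki_l}-\delta_{kl}\Re m(E)}{\Im m(E)}\Big)_{k,l\le\ell}
\]
converges in law to the real symmetric matrix $R$ with density proportional to $\det(I+R^2)^{-(\ell+1)/2}$. In particular, a uniformly chosen diagonal entry of $G_H(E)$ is asymptotically Cauchy, with centre $\Re m(E)$ and scale $\Im m(E)$.
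\end{enumerate}
\end{theorem}

\begin{theorem}\label{thmB}
Under Assumptions \ref{H1}, \ref{H2} and \ref{H3},
\[
\frac{\pi N}{\sqrt{\log N}}\Big(\mu_H\big((-\infty,E]\big)-(\mu_A\boxplus\mu_B)\big((-\infty,E]\big)\Big)\longrightarrow\mathcal N(0,1)\quad\text{in law.}
\]
\end{theorem}

By conditioning, both theorems apply to the sum of two independent random matrices, one of which is permutation invariant, if the assumptions hold almost surely with deterministic $\mu_1,\mu_2$.

The proof takes place on the real axis. We identify the vertices of $A$ with those of $B$ one pair at a time, and give the spectral parameters $\omega_1,\omega_2$ to the vertices that are still unmatched. Since these parameters lie in $\C^+$, the resolvent on the unmatched vertices is deterministically bounded. We can therefore follow it until only a bounded number of vertices remain (Proposition \ref{prop:stable}), and this already gives Theorem \ref{thmB}.

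The main step is Proposition \ref{prop:forms}, which shows that a suitable norm on multilinear forms does not grow along the process. It implies that the resolvent has the same limiting law when tested against random vertices as when tested against Gaussian vectors. The first description is invariant under transpositions and the second under rotations. Together these symmetries determine the law, and the law determines the eigenvalue process.

\section{Explicit construction of the sum by successive gluings}

Choose $E_N\in(E,E+N^{-2})$ which is not an eigenvalue of any principal submatrix of any of the $N!$ possible matrices $H$. Take it so close to $E$ that no $H$ has an eigenvalue in $(E,E_N]$, and that $\|(H-E)^{-1}-(H-E_N)^{-1}\|\le1/N$ whenever $H-E$ is invertible. It is enough to prove the theorems at $E_N$, because the invertibility in Theorem \ref{thmA}(3) follows from Theorem \ref{thmA}(1).

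From here on, $\omega_j,m,y_j,f_j$ are the quantities attached to $(\mu_A,\mu_B)$ at $z=E_N$. By Lemma \ref{lem:bulk}, $\omega_j\to\omega_j(E)$ and $m\to m(E)$. Constants $c,C$ do not depend on $N$ or on the level $n$ defined below.

The \emph{sites} are the elements of $[N]\times\{1,2\}$. They form two layers, on which $A\oplus B$ acts. At \emph{level} $N$ all sites are \emph{open}. At level $n$ there is a set $\cO_n^j$ of $n$ open sites in layer $j$, and $\cO_n=\cO_n^1\cup\cO_n^2$. To reach level $n-1$, we choose $a\in\cO_n^1$ and $b\in\cO_n^2$ uniformly and independently, and glue them. The matching obtained at level $0$ is uniform, and we take it as $V$. We write $\E_n$ for the average over $(a,b)$, and a prime marks a quantity at level $n-1$. We often drop the index $n$, and we also write $a_1=a$, $a_2=b$.

Let $J_n$ be the matrix with one column $e_u$ for each open site and one column $e_a+e_b$ for each glued pair. Let $Z_n$ be diagonal, with entry $\omega_j$ at the open sites of layer $j$ and $E_N$ at the glued pairs. Define
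\[
L_n=J_n^T(A\oplus B)J_n-Z_n,\qquad \G_n=J_nL_n^{-1}J_n^T.
\]
A vector in the kernel of $L_n$ vanishes on the open sites, because $y_j>0$, and is then zero by the choice of $E_N$. So $L_n$ is invertible, and the same holds for its principal submatrices. We have $\G_N=(A-\omega_1)^{-1}\oplus(B-\omega_2)^{-1}$, and the block of $\G_0$ on the first layer is $(H-E_N)^{-1}$.

Write $y_u=y_j$ for a site $u$ of layer $j$, and $\gamma=m\sqrt{y_1y_2}$. For $u,v\in\cO_n$, set
\[
\phi_u=\sqrt{y_u}\,\G_ne_u,\qquad T_{uv}=\gamma^{-1}\sqrt{y_uy_v}\,\big((\G_n)_{uv}-m\delta_{uv}\big).
\]
The matrix $T$ is complex symmetric, and equals $f_1(A)\oplus f_2(B)$ at level $N$. Let $\sigma=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:alg}
At every level $n\ge1$,
\begin{equation}\label{ward}
\Im\G_n=\sum_{u\in\cO_n}\phi_u\phi_u^*,\qquad c\|h\|\le\|Th\|\le C\|h\|,\qquad \sum_v|T_{uv}|^2=1+O(|T_{uu}|).
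\end{equation}
Moreover $d:=(1-T_{ab})^2-T_{aa}T_{bb}$ is nonzero. With
\[
\Xi=\big(\sigma-T|_{\{a,b\}}\big)^{-1}=\frac1d\begin{pmatrix}T_{bb}&1-T_{ab}\\1-T_{ab}&T_{aa}\end{pmatrix},
\]
and with sums over $s,t\in\{a,b\}$, we have for $u,v\in\cO_{n-1}$
\begin{equation}\label{update}
\G'=\G+\gamma^{-1}\sum\Xi_{st}\phi_s\phi_t^T,\quad
\phi_u'=\phi_u+\sum\Xi_{st}T_{tu}\phi_s,\quad
T'_{uv}=T_{uv}+\sum T_{us}\Xi_{st}T_{tv}.
\end{equation}
\end{lemma}

\begin{proof}
The first identity is $\Im L_n^{-1}=L_n^{-1}(\Im Z_n)\overline{L_n^{-1}}$. Let $Y=\diag(y_u)_{u\in\cO}$ and $\hat\G=\gamma T+mY$. Restricting the identity to $\cO$ gives $\Im\hat\G=\hat\G^*\hat\G$. Since $\Im m=|m|^2(y_1+y_2)$, this reads $T^*T=I+PT+(PT)^*$ for a bounded diagonal matrix $P$. The rest of \eqref{ward} follows.

As $\omega_1+\omega_2-E_N=-1/m$, the vector $\xi=\G f$ is characterized by the following equations. At an open site, $(L_N\xi)_u=f_u$. At a glued pair $(u,v)$,
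\[
\xi_u=\xi_v=m\big((L_N\xi-f)_u+(L_N\xi-f)_v\big).
\]
So the solutions of the equations of level $n-1$ are the vectors $\xi=\G(f+h_ae_a+h_be_b)$ with $\xi_a=\xi_b=m(h_a+h_b)$. This condition reads $(m\one\one^T-\G|_{\{a,b\}})h=(\G f)|_{\{a,b\}}$. It has a unique solution because $L_{n-1}$ is invertible. Solving it gives the formula for $\G'$, and the other two formulas follow from that one.
\end{proof}

Let $\cS_n$ be the complex span of $(\phi_u)_{u\in\cO_n}$. If $\xi=\sum_uh_u\phi_u$, then
\begin{equation}\label{coord}
\sqrt{y_v}\,h_v=(L_N\xi)_v,\qquad \sqrt{y_v}\,\xi_v=\gamma(Th)_v+my_vh_v\qquad(v\in\cO_n).
\end{equation}
In particular the $\phi_u$ are linearly independent, and we give $\cS_n$ the Hilbert structure for which they are orthonormal. Since $\Im\G_n$ is real, \eqref{ward} shows that $(\bar\phi_u)$ is a second orthonormal basis of $\cS_n$, and that $\cS_n$ has an orthonormal basis of real vectors. By \eqref{update},
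\begin{equation}\label{nested}
\cS_{n-1}\subset\cS_n,\qquad \G_0-\G_n\in\cS_n\otimes\cS_n.
\end{equation}

\section{Averaged quantities and assumptions}

\subsection{Averaged quantities}

Let $U=T-\Delta(T)$, with columns $U_u$. For a monomial $\varphi(x)=x^p\bar x^{p'}$ of positive degree and $j,k\in\{1,2\}$, define
\[
\Lambda=\frac1n\sum_{u\in\cO}|T_{uu}|^2,\qquad r_j=\frac1n\sum_{u\in\cO^j}T_{uu},\qquad
F_j^\varphi(v)=\sum_{u\in\cO^j}\varphi(U_{uv}),\qquad \Theta_{jk}[\varphi]=\frac1n\sum_{v\in\cO^k}F_j^\varphi(v).
\]
We write $r=(r_1,r_2)$, and $F_j=F_j^\varphi$ when $\varphi(x)=x$. Since $\|U\|\le C$, we have $\sum_v|F_j(v)|^2\le Cn$, and $|F_j^\varphi|\le C$ when $\deg\varphi\ge2$. Hence each $\Theta[\varphi]$ is a bounded symmetric $2\times2$ matrix.

We shall see that, as a function of $s=n/N$, the matrix $\Theta[\varphi]$ approximately solves $s\,\dd\Theta/\dd s=\Theta-\Theta\sigma\Theta$. The solution of this equation is
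\begin{equation}\label{ode}
\Theta(s)=s\big(I-(1-s)\Theta(1)\sigma\big)^{-1}\Theta(1).
\end{equation}

\subsection{Consequences of the assumptions}

Put $\varepsilon=\min(\varepsilon_0/3,1/12)$. At level $N$ we have $r=0$, and $\Lambda\le CN^{-1/2-3\varepsilon}$ by Assumption \ref{H2}. The functions $(x-\omega)^{-1}$, $\omega\notin\R$, span a dense subspace of the continuous functions on any compact interval. So for continuous $f$ and a uniform index $i$,
\begin{equation}\label{diag}
f(A)_{ii}\to\int f\dd\mu_1,\qquad f(B)_{ii}\to\int f\dd\mu_2\qquad\text{in probability.}
\end{equation}

It suffices to show that every subsequence has a further subsequence along which the theorems hold. We may thus assume that, for every $\varphi$, the value of $\Theta[\varphi]$ at level $N$ converges to a matrix $\diag(\vartheta_1[\varphi],\vartheta_2[\varphi])$. We may also assume that the spectral measures of $A$ and $B$ at the vector $\one/\sqrt N$ converge, to $\nu_1$ and $\nu_2$. Let $t_0=\sqrt{(1+|\theta_1|)/2}<1$.

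\begin{lemma}\label{lem:init}
We have $\vartheta_j[|x|^2]=1$, and $0\le\vartheta_1[|x|^{2p}]\,\vartheta_2[|x|^{2p}]\le t_0^{2p-2}$. If $\varphi$ is $x$, $x^2$ or $|x|^{2p}$ with $p\ge2$, then $\vartheta_1[\varphi]\vartheta_2[\varphi]\notin[1,\infty)$.
\end{lemma}

\begin{proof}
Apply \eqref{diag} to the limits of $|f_j|^2$ and $f_j^2$. At level $N$, all but $o(N)$ sites $u$ of layer $j$ satisfy $\sum_v|T_{uv}|^2=1+o(1)$ and $\sum_vT_{uv}^2=\theta_j+o(1)$. In layer $1$ the triangle inequality then gives $2\max_v|T_{uv}|^2\le1+|\theta_1|+o(1)$. This proves the claims about $|x|^2$, $|x|^{2p}$ and $x^2$.

For $\varphi=x$, suppose that $(1-s)^2\vartheta_1\vartheta_2=1$ with $0\le s<1$. Let $\tilde\nu_j=s\mu_j+(1-s)\nu_j$ and $g_j=m_{\tilde\nu_j}(\omega_j(E))$. The equation says $(g_1/m(E)-1)(g_2/m(E)-1)=1$, that is,
\[
-1/g_1-1/g_2=\omega_1(E)+\omega_2(E)-E.
\]
By the Cauchy--Schwarz inequality, $\Im(-1/g_j)\ge\Im\omega_j(E)$, with equality only if $\tilde\nu_j$ is a point mass. Hence $s=0$, and $\nu_1,\nu_2$ are point masses at two points with sum $E$. This contradicts Assumption \ref{H3}.
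\end{proof}

\subsection{Examples}

\paragraph{Vertex-transitive matrices.}
If a matrix commutes with a transitive group of permutations, its resolvent has constant diagonal. So Assumption \ref{H2} holds with zero error for weighted Cayley graphs, and in particular for symmetric circulant matrices, sparse or not. For two regular graphs of degrees $d_1,d_2$, the only energy that the inequality in Assumption \ref{H3} can exclude is $d_1+d_2$. This is not a bulk point, since bulk points are interior to the support by Lemma \ref{lem:bulk}. Thus both theorems hold at every bulk point when $A$ is the torus $(\mathbb Z/k\mathbb Z)^d$, with $d\ge1$ fixed and $k\to\infty$ even, and $VBV^T$ is a uniform perfect matching.

\paragraph{Orthogonally invariant matrices.}
Let $A,B$ be independent and orthogonally invariant, and suppose that Assumption \ref{H1} holds almost surely. Concentration on the sphere and a net in $\omega$ show that the error in Assumption \ref{H2} is almost surely $O(\log^2N)$. Concentration also gives $\nu_j=\mu_j$, so Assumption \ref{H3} holds at every bulk point. In particular the GOE, which is a sum of two independent GOE matrices, is an instance of the model.

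\paragraph{Two obstructions.}
If $A$ and $B$ are perfect matchings, then $H$ is a union of cycles and its eigenvalues in $(-2,2)$ are all multiple. This explains the three points in Assumption \ref{H1}. Next, let $A=B$ consist of one cycle and $\lfloor\sqrt N\rfloor$ isolated vertices. The error in Assumption \ref{H2} is $O(\sqrt N)$, and the other assumptions hold at $E=0$. The number of isolated vertices of $H$ converges to a Poisson variable of mean one. So $0$ is an eigenvalue with probability bounded below, and Theorem \ref{thmA} is false with $\varepsilon_0=0$.

\section{Proof of the main theorems}

\subsection{Preliminary results}

Fix $t_1\in(t_0,1)$. A step is \emph{regular} if $|T_{ab}|\le t_1$ and $|T_{aa}T_{bb}|\le(1-t_1)^2/2$. In that case $|d|\ge c$. Let
\[
\zeta_n=C_0\big((n/N)^{1/2}+n^{-1/8}\big),
\]
with $C_0$ to be chosen in Proposition \ref{prop:stable}. Note that $\sum_{n\le N}\sqrt{\zeta_n}/n\le C$. The level $n$ is \emph{good} if
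\begin{gather}
\Lambda\le n^{-1/2-2\varepsilon},\qquad \|r\|\le n^{-1/2-\varepsilon},\label{good1}\\
\|\Theta[x]\|,\ \|\Theta[x^2]\|,\ \|\Theta[|x|^2]-\tfrac12\one\one^T\|,\ \|\Theta[|x|^4]\|\ \le\ \zeta_n.\label{good2}
\end{gather}
Let $\Omega_n$ be the event that the levels $N,\dots,n$ are good and that the steps between them are regular.

In this subsection we stop the process at the first level $n$ where $\Omega_n$ fails. If the last step is irregular, we replace it by a fictitious one, in which $a,b$ are removed from $\cO$ and $\Xi$ is set to $0$ in \eqref{update}. This changes nothing on the events $\Omega_n$. With $\eta=|T_{ab}|+|T_{aa}T_{bb}|$, every step then satisfies
\begin{equation}\label{xi}
|\Xi_{ab}-1|\le C\eta,\qquad|\Xi_{aa}-T_{bb}|\le C\eta|T_{bb}|,\qquad|\Xi_{bb}-T_{aa}|\le C\eta|T_{aa}|,
\end{equation}
because $\eta\ge c$ on an irregular step. The average of $|T_{ab}|^2$ over either index is $O(1/n)$. Hence, under \eqref{good1},
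\begin{equation}\label{eta}
\E_n\eta^2\le C/n,\qquad\E_n\|\Xi-\sigma\|^2\le Cn^{-1/2}.
\end{equation}

For an array $K=(K_{uv})_{u,v\in\cO}$ with entries in a Hilbert space, put $\|K\|_F^2=\sum\|K_{uv}\|^2$ and $\Xi(K)=\sum_{s,t\in\{a,b\}}\Xi_{st}K_{st}$.

\begin{lemma}\label{lem:step}
Under \eqref{good1}, for any array $K$ that does not depend on $(a,b)$,
\begin{align*}
\E_n\|\Xi(K)\|^2&\le C\Big(\frac{\|K\|_F^2}{n^2}+\frac\Lambda n\sum_u\|K_{uu}\|^2\Big),\\
\E_n\Xi(K)&=\frac1{n^2}\sum_{u\in\cO^1,v\in\cO^2}(K_{uv}+K_{vu})+\frac{r_2}n\sum_{u\in\cO^1}K_{uu}+\frac{r_1}n\sum_{u\in\cO^2}K_{uu}\\
&\quad+O\Big(n^{-3/2}\|K\|_F+n^{-3/2-2\varepsilon}\sum_u\|K_{uu}\|\Big).
\end{align*}
The same holds with $\bar\Xi,\bar r$ in place of $\Xi,r$.
\end{lemma}

\begin{proof}
Use \eqref{xi} and the independence of $a$ and $b$. The errors in the second formula are handled by $\E_n\eta\|K_{ab}\|\le Cn^{-3/2}\|K\|_F$, which follows from \eqref{eta}, and by the bound $C(\sqrt{\Lambda/n}+\Lambda)$ on the average of $\eta|T_{bb}|$ over $b$.
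\end{proof}

We write the increment of $T$ as the restriction to $\cO_{n-1}$ of
\[
D=\sum_{s,t\in\{a,b\}}\Xi_{st}U_sU_t^T.
\]
We have $\|D\|_F\le C$, and the rows $a,b$ of $D$ have norm $O(|T_{ab}|)$. For any matrix $\Phi$, $\sum_{u,v}\Phi_{uv}D_{uv}=\Xi(U\Phi U)$. So under \eqref{good1}, for $\Phi$ not depending on $(a,b)$, Lemma \ref{lem:step} gives
\begin{equation}\label{lin}
\E_n\Big|\sum_{u,v}\Phi_{uv}D_{uv}\Big|^2\le Cn^{-3/2}\|\Phi\|_F^2.
\end{equation}

\begin{lemma}\label{lem:ric}
Fix $\varphi$ and let $\Theta=\Theta[\varphi]$. Under \eqref{good1}, for $n\ge2$,
\[
\Theta'=\Theta+\frac1{n-1}\big(\Theta\sigma\Theta-\Theta+\mathsf m+\mathsf e\big),\qquad
\E_n\mathsf m=0,\quad\E_n\|\mathsf m\|^2\le C,\quad\E_n\|\mathsf e\|\le Cn^{-1/4}.
\]
\end{lemma}

\begin{proof}
Call a variable negligible if its mean modulus under $\E_n$ is $O(n^{-1/4})$. We show that, up to a negligible term,
\begin{equation}\label{ric}
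(n-1)\Theta'_{jk}=n\Theta_{jk}-F_k^\varphi(a_j)-F_j^\varphi(a_k)+F_j^\varphi(a)F_k^\varphi(b)+F_j^\varphi(b)F_k^\varphi(a).
\end{equation}
The last four terms have bounded second moments and total mean $(\Theta\sigma\Theta-2\Theta)_{jk}$, so this proves the lemma.

Removing $a$ and $b$ accounts for the first three terms, up to $O(|T_{ab}|)$. What remains is the sum of $\varphi(U_{uv}+D_{uv})-\varphi(U_{uv})$ over distinct $u\in\cO^j_{n-1}$ and $v\in\cO^k_{n-1}$.

Suppose that $\varphi=x$; the case $\bar x$ is its conjugate. We may extend the sum to $\cO^j_n\times\cO^k_n$. Indeed, the diagonal is negligible by \eqref{lin}, and the added row and column contribute $O(|T_{ab}|)$ times a variable of bounded second moment. The extended sum is $\sum\Xi_{st}F_j(s)F_k(t)$, and \eqref{ric} follows from \eqref{xi} and \eqref{eta}.

Suppose that $\deg\varphi\ge2$. The summand is $O(|D_{uv}|(|U_{uv}|+|D_{uv}|))$, and $\E_n\sum_u|D_{uu}|^2\le Cn^{-1/2}$ by \eqref{lin}. So we may again extend the sum. Write the summand as
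\[
\partial\varphi(U_{uv})D_{uv}+\bar\partial\varphi(U_{uv})\bar D_{uv}+\varphi(D_{uv})+O(|U_{uv}||D_{uv}|^2).
\]
The sum of the linear terms is negligible by \eqref{lin}, as $\|U\|_F^2\le Cn$. In the other terms we may replace $D$ by $U_aU_b^T+U_bU_a^T$, at a total cost $O(\|\Xi-\sigma\|)$. The last term is then negligible, because $\E_n|U_{ua}U_{vb}|^2\le Cn^{-2}$ and $\sum|U_{uv}|\le Cn^{3/2}$.

Finally, expand $\sum\varphi(U_{ua}U_{vb}+U_{ub}U_{va})$. The two pure terms are the products in \eqref{ric}. Each mixed term is a product of two bounded sums of the form $\sum_u\varphi_1(U_{ua})\varphi_2(U_{ub})$, with $\varphi_1,\varphi_2$ of positive degree. If both degrees are one, such a sum is the $(a,b)$ entry of a matrix of bounded norm. Otherwise each summand has mean modulus $O(n^{-3/2})$. In both cases the sum is negligible.
\end{proof}

\begin{proposition}\label{prop:stable}
If $C_0$ is large enough, then $\lim_{n\to\infty}\liminf_{N\to\infty}\P(\Omega_n)=1$.
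\end{proposition}

\begin{proof}
Fix a large $n_0$. We bound the probability of each way in which the process can stop at a level $n\ge n_0$. All statements concern the stopped process.

\emph{Failure of \eqref{good2}.} Fix $\varphi$, and let $\mathcal R_n$ be the sum of the terms $(\mathsf m+\mathsf e)/(k-1)$ of Lemma \ref{lem:ric} over the steps made from levels $k>n$. Doob's inequality gives $\E\max_{k\ge n}\|\mathcal R_k\|\le Cn^{-1/4}$. By a dyadic union bound, with probability $1-O(n_0^{-1/8})$ we have $\|\mathcal R_n\|\le n^{-1/8}$ for all $n\ge n_0$. On this event, $\hat\Theta_n=\Theta_n-\mathcal R_n$ satisfies
\[
\hat\Theta_{n-1}=\hat\Theta_n+\frac1n(\hat\Theta_n\sigma\hat\Theta_n-\hat\Theta_n)+O(n^{-9/8}).
\]
Let $\varphi$ be $x$, $x^2$ or $|x|^{2p}$ with $p\ge2$. By Lemma \ref{lem:init}, the solution \eqref{ode} with $\Theta(1)=\diag(\vartheta_1,\vartheta_2)$ is smooth on $[0,1]$ and vanishes at $0$. By Gronwall's lemma, for each fixed $s_0>0$,
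\begin{equation}\label{lln}
\Theta_n=\Theta(n/N)+o(1)\quad\text{uniformly in }n\ge s_0N.
\end{equation}
Choose $s_0$ with $\|\Theta(s_0)\|<1/4$. While $\|\hat\Theta_n\|\le1/2$, we have
\[
\|\hat\Theta_{n-1}\|\le\Big(1-\frac1{2n}\Big)\|\hat\Theta_n\|+Cn^{-9/8}.
\]
For large $n_0$, the norm therefore stays below $1/2$ between the levels $s_0N$ and $n_0$. Iterating gives $\|\Theta_n\|\le C((n/N)^{1/2}+n^{-1/8})$ for all $n\ge n_0$.

The rows of $\Theta[|x|^2]$ sum to $1+O(\sqrt\Lambda)$, by \eqref{ward}. Hence $\Theta[|x|^2]-\frac12\one\one^T$ also satisfies Lemma \ref{lem:ric}. Its initial value tends to $I-\frac12\one\one^T$, whose product with $\sigma$ has eigenvalues $0$ and $-1$. So the same argument applies. No constant so far depends on $C_0$, and we fix $C_0$ larger than those obtained for the four matrices in \eqref{good2}.

\emph{Failure of \eqref{good1}.} Consider a good level. Removing $a,b$ preserves the means of $\Lambda$ and $r$, and $D_{aa},D_{bb}=O(|T_{ab}|^2)$. Lemma \ref{lem:step} with $K=U_uU_u^T$ gives
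\[
\E_n|D_{uu}|^2\le\frac C{n^2}+\frac{C\Lambda}n\sum_v|U_{uv}|^4,\qquad
|\E_nD_{uu}|\le\frac2{n^2}|F_1(u)F_2(u)|+Cn^{-3/2}.
\]
Expanding $|T_{uu}+D_{uu}|^2$, we get $\E_n\Lambda'\le(1+C\zeta_n/n)\Lambda+Cn^{-7/4}$. Next, with $K=\sum_{u\in\cO^j}U_uU_u^T$,
\[
(n-1)(r_j'-r_j)=r_j-T_{a_ja_j}+\Xi(K)+O(|T_{ab}|^2).
\]
This $K$ has bounded operator norm, and $n^{-1}\sum_{v\in\cO^k}K_{vv}=\Theta_{jk}[x^2]$. So Lemma \ref{lem:step} gives
\[
\|\E_n(r'-r)\|\le\frac Cn\big(\zeta_n\|r\|+n^{-1/2-2\varepsilon}\big),\qquad\E_n\|r'-r\|^2\le Cn^{-5/2}.
\]
Consequently $\mathcal Y_n=n^{1/2+2\varepsilon}\Lambda+n^{1+2\varepsilon}\|r\|^2$ satisfies
\[
\E_n\mathcal Y_{n-1}\le(1+C\zeta_n/n)\mathcal Y_n+Cn^{-1-\varepsilon},\qquad\mathcal Y_N\le CN^{-\varepsilon}.
\]
By the maximal inequality for nonnegative supermartingales, $\mathcal Y_n$ exceeds $1$ at some level $n\ge n_0$ with probability $O(n_0^{-\varepsilon})$.

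\emph{Irregular steps.} For any $p\ge2$, the conditional probability that the step from level $n$ is irregular is at most
\[
C\Lambda^2+t_1^{-2p}\,\Theta_{12}[|x|^{2p}]/n.
\]
Over the good levels $n\ge n_0$, the first term sums to $O(n_0^{-4\varepsilon})$. Fix $s_0>0$. For $n<s_0N$ we take $p=2$, and the second term sums to $O(s_0^{1/2}+n_0^{-1/8})$. For $n\ge s_0N$ we take a large $p$ and use \eqref{lln}, which on this range holds with probability $1-o(1)$. By \eqref{ode} and Lemma \ref{lem:init}, the expected sum of the second term is asymptotically at most
\[
t_1^{-2p}\int_0^1\frac{(1-s)\vartheta_1\vartheta_2}{1-(1-s)^2\vartheta_1\vartheta_2}\,\dd s\le\frac{t_1^{-2p}\,t_0^{2p-2}}{1-t_0^2}.
\]
Let $p\to\infty$, $s_0\to0$ and $n_0\to\infty$.
\end{proof}

\paragraph{Multilinear forms.}
For a $k$-linear form $\chi$ on $\C^{2N}$, let
\[
\|\chi\|_n^2=\sum_{u_1,\dots,u_k\in\cO_n}|\chi(\phi_{u_1},\dots,\phi_{u_k})|^2.
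\]
This is the Hilbert--Schmidt norm of the restriction of $\chi$ to $\cS_n$. The associated inner product is obtained by joining the corresponding slots of the two forms with the tensor $\ft=\Im\G_n$. We use this description to define it after a fictitious step too. For a tensor $P$ over $\cS_n$, we write $P\ct\chi$ for the form obtained by inserting $P$ in some specified slots of $\chi$. Then $\|P\ct\chi\|_n\le\|P\|_n\|\chi\|_n$, where $\|P\|_n$ is the norm in the tensor power of $\cS_n$.

Write $x^+=x$ and $x^-=\bar x$. For a nonempty word $\alpha$ in the signs $\pm$, set
\[
x^\alpha=\prod_lx^{\alpha_l},\qquad\phi_u^\alpha=\bigotimes_l\phi_u^{\alpha_l},\qquad p_j^\alpha=\sum_{u\in\cO^j}\phi_u^\alpha.
\]
For the two words $+-$ and $-+$ we have $p_1^\alpha+p_2^\alpha=\ft$. The \emph{modes} are the tensors $p_1^\alpha-p_2^\alpha$ for these two words, and the tensors $p_1^\alpha,p_2^\alpha$ for all other words.

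Fix $q\ge1$. A \emph{diagram} $\sD$ is a possibly empty family of disjoint subsets of $[q]$. Each subset is labelled by a mode whose order is its size, or by $\ft$ if its size is two. Let $|\sD|$ be the number of labels that are modes. For a $q$-linear form $\kappa$, let $\kappa_\sD$ be the form obtained by inserting each label in its slots. With $\delta=\varepsilon/q$ and $w=n^{-1/2+\delta}$, define
\[
\cV_n(\kappa)=\sum_\sD w^{2|\sD|}\|\kappa_\sD\|_n^2\ \ge\ \|\kappa\|_n^2.
\]

\begin{proposition}\label{prop:forms}
For every deterministic $q$-linear form $\kappa$ and $n\ge2$, on $\Omega_n$,
\[
\E_n\cV_{n-1}(\kappa)\le\Big(1+\frac{C_q}n\big(\sqrt{\zeta_n}+n^{-\delta}\big)\Big)\cV_n(\kappa).
\]
In particular $\E[\cV_n(\kappa)1_{\Omega_n}]\le C_q\cV_N(\kappa)$, and $\P(\max_n\cV_n(\kappa)1_{\Omega_n}>t)\le C_q\cV_N(\kappa)/t$.
\end{proposition}

\begin{proof}
The last two bounds follow from the first by the supermartingale inequality. For the first, by homogeneity, it suffices to assume $\cV_n(\kappa)\le1$ and to bound the mean increment by $C(\sqrt{\zeta_n}+n^{-\delta})/n$. In this proof, norms of forms and tensors are those of level $n$ unless they carry a prime.

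Call the forms $w^{|\sD|}\kappa_\sD$ \emph{admissible}. Each $p_j^\alpha$ is a combination of a mode and $\ft$. So every admissible $\chi$ satisfies
\begin{equation}\label{closed}
\|\chi\|\le1,\qquad\|p_j^\alpha\ct\chi\|\le C/w,\qquad\|(p_j^\alpha\otimes p_k^\beta)\ct\chi\|\le C/w^2.
\end{equation}
Let $I_u$ be the maximum of $\|\phi_u^\pm\ct\chi\|$ over admissible forms, slots and signs. Let $I_{ab}$ be the analogous maximum of $\|(\phi_a^\pm\otimes\phi_b^\pm)\ct\chi\|$. Both $(\phi_u)$ and $(\bar\phi_u)$ are orthonormal, so
\begin{equation}\label{infl}
\E_n(I_a^2+I_b^2)\le C/n,\qquad\E_nI_{ab}^2\le C/n^2.
\end{equation}

\emph{Step 1: the change of norm.} By \eqref{update},
\begin{equation}\label{dt}
\ft'-\ft=\Im\Big(\gamma^{-1}\sum_{s,t\in\{a,b\}}\Xi_{st}\,\phi_s\otimes\phi_t\Big).
\end{equation}
So $\langle\chi,\chi_1\rangle'-\langle\chi,\chi_1\rangle$ is a linear combination of terms
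\[
\Big(\prod_l\Xi_{s_lt_l}^{\alpha_l}\Big)\Big\langle\bigotimes_l\phi_{s_l}^{\alpha_l}\ct\chi,\ \bigotimes_l\phi_{t_l}^{-\alpha_l}\ct\chi_1\Big\rangle,
\]
where $l$ runs over a nonempty set of slots, and the coefficients are bounded and do not depend on $(a,b)$. For $\chi$ admissible and $\chi_1$ arbitrary, this gives
\begin{equation}\label{normchange}
\|\chi_1\|'\le C\|\chi_1\|,\qquad|\langle\chi,\chi_1\rangle'-\langle\chi,\chi_1\rangle|\le C(I_a+I_b)\|\chi_1\|.
\end{equation}
Now take $\chi_1=\chi$. Up to exchanging $a$ and $b$, there are three kinds of terms.
\begin{itemize}
\item Some pair $(s_l,t_l)$ is $(a,a)$. The term is $O(|T_{bb}|I_a^2)$, with mean $O(n^{-5/4})$.
\item Both $(a,b)$ and $(b,a)$ occur. The term is $O(I_{ab}^2)$, with mean $O(n^{-2})$.
\item All pairs are $(a,b)$. Replacing $\Xi_{ab}$ by $1$ costs $O(\eta I_aI_b)$, with mean $O(n^{-3/2})$. The mean of what remains is $n^{-2}\langle p_1^\alpha\ct\chi,p_2^{-\alpha}\ct\chi\rangle$, which is $O(n^{-1-2\delta})$ by \eqref{closed}.
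\end{itemize}
Therefore
\begin{equation}\label{step1}
\E_n\|\chi\|'^2=\|\chi\|^2+O(n^{-1-\delta}).
\end{equation}

\emph{Step 2: the change of one label.} The \emph{increment} of a label is $\nabla=\ft'-\ft$ for $\ft$, and $\nabla=w(p'-p)$ for a mode $p$. We claim that, for admissible $\chi$,
\begin{align}
&\|\nabla\|\le Cn^\delta,\qquad\E_n\|\nabla\ct\chi\|^2\le Cn^{-3/2+2\delta}&&\text{for every label,}\label{n1}\\
&\|\E_n\nabla\ct\chi\|\le Cn^{-1-\delta}&&\text{for }\ft,\label{n2}\\
&\E_n\|\nabla\|^2\le Cw^2,\qquad\Big\|\Big(\E_n\nabla+\frac wnp\Big)\ct\chi\Big\|\le\frac Cn\big(\sqrt{\zeta_n}+n^{-\delta}\big)&&\text{for a mode.}\label{n3}
\end{align}
For $\ft$, use \eqref{dt} and apply Lemma \ref{lem:step} to $K_{uv}=(\phi_u\otimes\phi_v)^\pm\ct\chi$. Here $\|K\|_F\le1$ and $\sum\|K_{uu}\|\le\sqrt{2n}$. By \eqref{closed} and \eqref{good1}, the mean is $O(n^{-2}w^{-2}+n^{-1-\varepsilon})$. The second moment is $O(n^{-3/2})$.

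For the modes, write $\phi_u'=\phi_u+\tau_a(u)\phi_a+\tau_b(u)\phi_b$, where $\tau_s=\sum_t\Xi_{st}U_t$. Then
\[
(p_j^\alpha)'-p_j^\alpha=-\phi_{a_j}^\alpha+\sum_{u\in\cO^j\setminus\{a_j\}}\big((\phi_u')^\alpha-\phi_u^\alpha\big).
\]
Expand the tensor products and sum each resulting term over $u$. Up to the order of the slots, each term has the form $\phi_a^\pm\otimes P$ or $\phi_b^\pm\otimes P$. If $|\alpha|\ge2$, then $\|P\|\le C$. Indeed $\|\tau_s\|\le C$, and the term contains either a factor $\phi_u^\pm$, which makes the summands orthogonal, or two factors $\tau$. If $|\alpha|=1$, the coefficient of $\phi_a^\pm$ is $O(1+|F_j(b)|+|T_{bb}||F_j(a)|)$, and symmetrically for $\phi_b^\pm$. Since $|F_j|\le C\sqrt n$, we obtain in all cases
\[
\|\nabla\|\le Cw\sqrt n,\qquad\E_n\|\nabla\|^2\le Cw^2,\qquad\E_n\|\nabla\ct\chi\|^2\le Cw^2(1+n\Lambda)/n.
\]
This proves \eqref{n1} and the first half of \eqref{n3}.

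For the second half we show that
\begin{equation}\label{drift}
\E_n\big((p_j^\alpha)'-p_j^\alpha\big)\ct\chi=\frac1n\big(-p_j^\alpha+\Theta_{j2}[x^\alpha]p_1^\alpha+\Theta_{j1}[x^\alpha]p_2^\alpha\big)\ct\chi+O(n^{-3/4}).
\end{equation}
Including $u=a_j$ in the sum costs $O(|T_{ab}|(I_a+I_b))$. The terms containing both $\tau_a$ and $\tau_b$ are $O(I_{ab})$. Both errors have mean $O(1/n)$. In a term containing only $\tau_a$, replace $\tau_a$ by $U_b$. By \eqref{xi}, this costs
\[
O\big((|T_{ab}|+|T_{bb}|)(1+|F_j(a)|+|F_j(b)|)I_a\big).
\]
The Cauchy--Schwarz inequality, first in $b$ and then in $a$, bounds the mean of this by $Cn^{-3/4}$. After the replacement, the mean of the term is the contraction of $\chi$ with
\[
\frac1n\,p_1^\beta\otimes\sum_{u\in\cO^j}\frac1nF_2^{x^\beta}(u)\,\phi_u^{\beta'},
\]
where $\beta$ is a nonempty subword of $\alpha$ and $\beta'$ is its complement. If $\beta'$ is nonempty, this tensor has norm $O(n^{-1/2}\cdot n^{-1/2})$. If $\beta'$ is empty, it is $n^{-1}\Theta_{j2}[x^\alpha]p_1^\alpha$. The terms containing only $\tau_b$ are symmetric. This proves \eqref{drift}.

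If $\alpha$ is neither $+-$ nor $-+$, then $\|\Theta[x^\alpha]\|\le C\sqrt{\zeta_n}$ by \eqref{good2}; for $|\alpha|\ge3$ we use $\Theta_{jk}[|x|^3]^2\le\Theta_{jk}[|x|^2]\,\Theta_{jk}[|x|^4]$. For the two exceptional words, the matrix $\frac12\one\one^T$ cancels in the difference between $j=1$ and $j=2$. So \eqref{n3} follows from \eqref{drift} and \eqref{closed}.

\emph{Step 3: the change of several labels.} We claim that, for $2\le k\le q$,
\begin{equation}\label{n4}
\|\E_n(\nabla_1\otimes\dots\otimes\nabla_k)\ct\chi\|\le Cn^{-1-\delta}.
\end{equation}
Suppose that one of the labels, say the first, is a mode. By \eqref{n1} and \eqref{n3}, the left side is at most
\[
Cn^{(k-2)\delta}\,\E_n\|\nabla_1\|\|\nabla_2\ct\chi\|\le Cn^{-5/4+q\delta},
\]
which suffices since $(q+1)\delta\le1/6$.

If all the labels are $\ft$, expand using \eqref{dt}. A term in which only $\phi_a$ occurs is $O(|T_{bb}|^2I_a)$, with mean $O(n^{-1-2\varepsilon})$, and likewise for $\phi_b$. In the other terms, replacing $\Xi$ by $\sigma$ costs $O(\|\Xi-\sigma\|I_{ab})$, with mean $O(n^{-5/4})$. The means that remain are bounded multiples of $n^{-2}(p_1^\alpha\otimes p_2^\alpha)\ct\chi$, and \eqref{closed} gives \eqref{n4}.

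\emph{Step 4: conclusion.} Let $\chi=w^{|\sD|}\kappa_\sD$. Update the labels of $\sD$, keeping $w$ unchanged, and call the result $\chi+\chi_1$. Then $\chi_1$ is a sum over the nonempty sets of labels. Each term is the tensor product of their increments, contracted with the admissible form given by the other labels. Steps 2 and 3 yield
\[
\E_n\|\chi_1\|^2\le Cn^{-3/2+2q\delta},\qquad\Big\|\E_n\chi_1+\frac{|\sD|}n\chi\Big\|\le\frac Cn\big(\sqrt{\zeta_n}+n^{-\delta}\big).
\]
Together with \eqref{infl}, \eqref{normchange} and \eqref{step1}, this gives
\[
\E_n\|\chi+\chi_1\|'^2\le\Big(1-\frac{2|\sD|}n\Big)\|\chi\|^2+\frac Cn\big(\sqrt{\zeta_n}+n^{-\delta}\big).
\]
Updating $w$ multiplies this by at most $1+|\sD|/n+Cn^{-2}$. It remains to sum over the finitely many diagrams.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

Subtracting the same constant from $A$ and $E$, we assume $\int x\,\dd\mu_1=0$. Put
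\[
M=\int\begin{pmatrix}1&x\\x&x^2\end{pmatrix}\frac{\dd\mu_1(x)}{x-\omega_1(E)}=\begin{pmatrix}m(E)&g\\g&\omega_1(E)g\end{pmatrix},\qquad g=1+\omega_1(E)m(E).
\]
We have $\Im M>0$, since $\mu_1$ is not a point mass, and so $M$ is invertible. As $\det M=-g$, the off-diagonal entries of $M^{-1}$ equal $1$. Let $M_0$ be a real upper triangular matrix with positive diagonal such that $M_0^T(\Im M)M_0=I$.

\paragraph{Two kinds of probes.}
Fix an even $\ell\ge4$. We consider two random real $N\times\ell$ matrices $X=(x_1,\dots,x_\ell)$, independent of the gluing. Their columns are viewed as vectors on the first layer.
\begin{itemize}
\item The \emph{vertex probe} consists of $\ell/2$ blocks $(e_i,Ae_i)M_0$, with independent uniform indices $i=i_1,\dots,i_{\ell/2}$. The first column of each block is $e_i/\sqrt{\Im m(E)}$.
\item The \emph{Gaussian probe} has independent centred Gaussian entries of variance $1/(N\Im m(E))$.
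\end{itemize}
In both cases, all moments of $\|X\|$ are bounded and $\|\E x_kx_k^T\|\le C/N$. Also, using \eqref{diag} for the vertex probe,
\begin{equation}\label{R0}
X^T\G_NX\to R_0+\ii I\quad\text{in probability.}
\end{equation}
Here $R_0$ is real and deterministic. It is scalar for the Gaussian probe, and block diagonal with equal blocks $M_0^T(\Re M)M_0$ for the vertex probe.

Let $\xi_1,\dots,\xi_{2n}$ be a real orthonormal basis of $\cS_n$, chosen as a function of the matching at level $n$. Write $\xi^{(1)}$ for the restriction of $\xi$ to the first layer, and set
\[
\Psi=(x_k^T\xi_j)_{k\le\ell,\,j\le2n},\qquad Q=\frac1N\big(\langle\xi_j^{(1)},\xi_k^{(1)}\rangle\big)_{j,k\le2n}.
\]
For the Gaussian probe, conditionally on the gluing, the rows of $\Psi$ are independent centred Gaussian vectors with covariance $Q/\Im m(E)$. We call a random variable \emph{small} if it tends to zero in probability as $N\to\infty$ and then $n\to\infty$.

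\begin{lemma}\label{lem:probe}
\begin{enumerate}
\item For both probes, $X^T\G_nX-R_0-\ii I$ is small.
\item Fix $n$ and a monomial in the entries of $\Psi$. The difference between its conditional expectations given the gluing, for the two probes, tends to zero in probability on $\Omega_n$.
\item For fixed $n$, the variables $\|Q\|1_{\Omega_n}$ and $1/\lambda_{\min}(Q)$ are bounded in probability as $N\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first evaluate the labels of level $N$ on columns of $X$. The vectors $(x_k^T\phi_u)_u$ have norm at most $C\|x_k\|$. So a label of order at least two gives a number bounded by $C$ times a power of $\|X\|$. A mode of order one has Euclidean norm $O(\sqrt N)$. It gives a number which is $O(\sqrt N\|X\|)$ and has bounded second moment.

(1) View $x_k$ as a linear form, and let $\mathcal W_n=\sum_k\cV_n(x_k)$, with $q=1$. We have $\E\mathcal W_N\le C$. By Proposition \ref{prop:forms}, applied conditionally on $X$, $\max_n\mathcal W_n1_{\Omega_n}$ is bounded in probability. The increment of $x_k^T\G x_l$ is $\gamma^{-1}\Xi(K)$, with $K_{uv}=(x_k^T\phi_u)(x_l^T\phi_v)$. On $\Omega_n$, Lemma \ref{lem:step} shows that it has conditional mean $O(\mathcal W_nn^{-1-2\varepsilon})$ and conditional second moment $O(\mathcal W_n^2n^{-3/2})$. Both powers of $n$ are summable. Stop when $\mathcal W_n$ exceeds a large constant, and conclude with \eqref{R0} and Proposition \ref{prop:stable}.

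(2) Given $k_1,\dots,k_q$, let $\kappa$ be the difference between the deterministic forms $\E[x_{k_1}\otimes\dots\otimes x_{k_q}]$ for the two probes. The difference of conditional moments is a number $\kappa(\xi_{j_1},\dots,\xi_{j_q})$, bounded by $\|\kappa\|_n$. By Proposition \ref{prop:forms}, it suffices to show that $\cV_N(\kappa)\to0$.

For a diagram and either probe, let $F(X)$ be the product of the labels evaluated on $X$, multiplied by $w^{|\sD|}$. Then $|F(X)|\le CN^{\varepsilon}(1+\|X\|)^q$. There are three cases.
\begin{itemize}
\item The diagram has a free slot. With $\tilde X$ an independent copy of $X$, the squared norm contributed by this probe is
\[
\E\Big[F(X)\overline{F(\tilde X)}\prod_{l\text{ free}}x_{k_l}^T\ft\,\tilde x_{k_l}\Big]=O(N^{2\varepsilon-1/2}),
\]
because $\E|x_k^T\ft\,\tilde x_k|^2\le C/N$.
\item There is no free slot and at least one mode. Then $\E|F(X)|=O(N^{\varepsilon-1/2})$.
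\item There is no free slot and all labels are $\ft$. Then $\E F(X)$ has the same limit for both probes, since $X^T\ft X\to I$.
\end{itemize}

(3) The variable $\Tr Q/\Im m(E)$ is the conditional mean of $\|x_1\|_n^2$. So $\E[\Tr Q\,1_{\Omega_n}]\le C$ by Proposition \ref{prop:forms}.

For the lower bound, choose a unit vector $\xi$ of $\cS_n$ with $\|\xi^{(1)}\|^2=N\lambda_{\min}(Q)$, as a function of the matching at level $n$. Fix $k>n$, and let $T$ now denote the matrix of level $k$. Let $h$ be the coordinate vector of $\xi$ in $\cS_k$, and let $h^0$ be its restriction to $\cO_n$. By \eqref{coord}, $h^0$ is the coordinate vector of $\xi$ in $\cS_n$, so $\|h^0\|=1$. Put
\[
\Sigma^2=\sum_{v\in\cO_k\setminus\cO_n}\big(|\xi_v|^2+|(L_N\xi)_v|^2\big).
\]
By \eqref{coord}, both $h$ and $Th$ have norm $O(\Sigma)$ outside $\cO_n$. So \eqref{ward} gives
\[
c\le\|Th^0\|\le\big\|T|_{\cO_n}\big\|_F+C\Sigma.
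\]
Given the process down to level $k$, the sets $\cO_n^j$ are independent uniform subsets of the $\cO_k^j$. On $\Omega_k$, the conditional mean of $\|T|_{\cO_n}\|_F^2$ is therefore $O(n^2k^{-1/2})$. Thus, for some $c'>0$, $\P(\Sigma<c')\to0$ as $N\to\infty$ and then $k\to\infty$.

On the other hand, given the matching at level $n$, its pairs were glued in a uniform order. Moreover $\|\xi\|^2\le2\|\xi^{(1)}\|^2+C$, since $\xi$ takes equal values on the two sites of a glued pair. So the conditional mean of $\Sigma^2$ is at most $Ck(\lambda_{\min}(Q)+1/N)$. Hence
\[
\P(\lambda_{\min}(Q)\le t)\le\P(\Sigma<c')+Ck(t+1/N).
\]
Let $N\to\infty$, then $t\to0$, then $k\to\infty$.
\end{proof}

\paragraph{The two probes give the same law.}
For either probe, define
\[
R=X^T(H-E_N)^{-1}X-R_0,\qquad S(R)=(R-\ii)(R+\ii)^{-1}.
\]
The matrix $S(R)$ lies in the compact set of symmetric unitary matrices. We show that, for $f$ continuous with compact support on $\C^{\ell\times\ell}$, the values of $\E f(S(R))$ for the two probes differ by $o(1)$.

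Let $\tilde R=\ii I+X^T(\G_0-\G_n)X$. By Lemma \ref{lem:probe}(1), $R-\tilde R$ is small. Since $\|(R+\ii)^{-1}\|\le1$, so is $f(S(R))-f(S(\tilde R))$, where we set the second term to zero if $\tilde R+\ii$ is singular. By \eqref{nested}, $\tilde R$ is a quadratic polynomial in $\Psi$. Its coefficients depend only on the gluing and are the same for both probes. Let $P(\Psi)$ be the pair formed by the determinant and the adjugate of $\tilde R+\ii$. Then $P$ is a polynomial map of degree at most $2\ell$ with $P(0)\ne0$, and $f(S(\tilde R))=F(P(\Psi))$. Here $F$ is a fixed bounded function, homogeneous of degree zero and continuous away from the origin.

We have no bound on the coefficients of $P$, but none is needed. Suppose that $\Psi_N$ converges in law to a nondegenerate Gaussian $\Psi_\infty$, and that the $P_N$ are nonzero polynomial maps of bounded degree. After normalizing the coefficients and extracting a subsequence, $P_N\to P_\infty\ne0$. Since $P_\infty(\Psi_\infty)\ne0$ almost surely, $\E F(P_N(\Psi_N))\to\E F(P_\infty(\Psi_\infty))$.

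By the method of moments and compactness, we deduce the following. Suppose that a centred Gaussian law has covariance between $K^{-1}I$ and $KI$, and that a second law has sufficiently many moments sufficiently close to those of the first. Then the integrals of $F\circ P$ against the two laws are as close as we wish, uniformly in $P$ and in the covariance. Parts (2) and (3) of Lemma \ref{lem:probe} let us apply this conditionally on the gluing, on $\Omega_n$. Letting $N\to\infty$ and then $n\to\infty$ proves the claim.

Passing to a subsequence, we may assume that for every even $\ell\ge4$ the law of $S(R)$ converges, to the same limit $\mathsf P_\ell$ for both probes. The Gaussian probe shows that $\mathsf P_\ell$ is invariant under $S\mapsto WSW^T$ for all $W\in O(\ell)$.

\paragraph{The symmetry given by a transposition.}
We use the following classical facts \cite{Sie}. The group $\mathrm{Sp}(2\ell,\R)$ acts by fractional linear maps on the symmetric matrices with positive imaginary part. In the coordinate $S$, the action extends to a continuous action on the symmetric unitary matrices. The elements that fix $R=\ii I$ act by $S\mapsto WSW^T$ with $W$ unitary.

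Consider the vertex probe, whose indices are distinct with probability $1-o(1)$. Let $v_\pm=(e_{i_1}\pm e_{i_2})/\sqrt2$, and set
\[
X_0=(v_-,Av_-,v_+,Av_+,e_{i_3},Ae_{i_3},\dots),\qquad\Gamma=X_0^T(H-E_N)^{-1}X_0.
\]
Replacing $e_{i_1},e_{i_2}$ by $v_-,v_+$ in the probe conjugates $R$ by a fixed orthogonal matrix, and so does not change $\mathsf P_\ell$. We make this replacement. Then $R$ is obtained from $\Gamma$ by a block diagonal congruence and translation, which sends $M\oplus\dots\oplus M$ to $\ii I$.

The matrix $\Pi=I-2v_-v_-^T$ is the transposition of $i_1$ and $i_2$. Given the indices, $\Pi V$ is uniform. Direct computation gives
\[
\Pi A\Pi=A+X_0K_NX_0^T,\qquad\Pi X_0=X_0D_N,
\]
where $K_N=\left(\begin{smallmatrix}4v_-^TAv_-&-2\\-2&0\end{smallmatrix}\right)\oplus0$ and $D_N=I-2e_1v_-^TX_0$. By the resolvent identity, replacing $V$ by $\Pi V$ changes $\Gamma$ into $D_N^T\Gamma(I+K_N\Gamma)^{-1}D_N$.

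All the entries $A_{i_ki_l}$ tend to zero in probability, by \eqref{diag} and the bound on $\|A\|$. So $K_N\to K_\infty=-2\sigma\oplus0$ and $D_N\to D_\infty=\diag(-1,1,\dots,1)$. It follows that $\mathsf P_\ell$ is invariant under the symplectic map
\[
\Gamma^{-1}\longmapsto D_\infty(\Gamma^{-1}+K_\infty)D_\infty.
\]
This map fixes $M\oplus\dots\oplus M$, because the off-diagonal entries of $M^{-1}$ equal $1$. It belongs to the copy of $\mathrm{Sp}(4,\R)$ attached to the first two coordinates. In the coordinate $S$ it is therefore $S\mapsto WSW^T$, with $W=W_0\oplus I_{\ell-2}$ unitary. The matrix $W$ is not real. Otherwise the map would fix $S=I$, which is the point $\Gamma^{-1}=0$, whereas $K_\infty\ne0$.

By Lemma \ref{lem:app}(1), $\mathsf P_\ell$ is invariant under $SU(\ell)$. By Lemma \ref{lem:app}(2), the inverse of the map $S$ is continuous $\mathsf P_\ell$-almost everywhere, so $R$ itself converges in law. The limits are consistent in $\ell$. Lemma \ref{lem:app}(3) now shows that, for both probes,
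\begin{equation}\label{cauchy}
R\text{ converges to the law with density proportional to }\det(I+R^2)^{-(\ell+1)/2}.
\end{equation}
By the same lemma, the principal submatrices of the limit have laws of the same form. Keeping the odd rows and columns for the vertex probe gives the limit in part (3) of the theorem.

\paragraph{Eigenvalues.}
Set $z_k=1/(N\Im m(E)(\lambda_k-E_N))$ and $\pi_j=\sum_kz_k^j$. For the Gaussian probe and $i\ne l$, we have $R_{il}=\sum_kz_kg_{ik}g_{lk}$, where the $g_{ik}$ are independent standard Gaussians given $H$. Hence, for $j\ge2$,
\[
\E[R_{12}R_{23}\cdots R_{j1}\mid H]=\pi_j,\qquad\E\big[(R_{12}R_{23}\cdots R_{j1})^2\mid H\big]\le C_j\pi_2^j.
\]
The second bound is H\"older's inequality combined with Gaussian hypercontractivity. By \eqref{cauchy}, $R_{12}$ is tight, and the Paley--Zygmund inequality shows that $\pi_2$ is tight. Therefore $\pi_j$ is approximated in probability, uniformly in large $N$, by the average of such cyclic products over many disjoint sets of indices. By \eqref{cauchy} again, $(\pi_j)_{j\ge2}$ converges in law to a limit that does not depend on $A$, $B$ or $E$.

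Let $f$ be continuous with compact support. The function $\tilde f(z)=z^{-2}f(1/(\pi z))$, with $\tilde f(0)=0$, is continuous on $\R$, and
\[
\sum_kf\big(N\varrho(E)(\lambda_k-E_N)\big)=\sum_kz_k^2\tilde f(z_k).
\]
On the event $\pi_2\le K^2$, approximate $\tilde f$ uniformly on $[-K,K]$ by polynomials. This shows that the linear statistic converges in law, to a limit that does not depend on $A$, $B$ or $E$. Now apply this conclusion conditionally on two independent GOE matrices $A,B$, at $E=0$, as Section 4.3 allows. Then $H$ is a GOE matrix, so the limit is the linear statistic of $\mathrm{Sine}_1$. As $f$ is arbitrary, part (1) follows.

\paragraph{Eigenvectors.}
Let $\G_n^{11}$ be the block of $\G_n$ on the first layer. Apply Lemma \ref{lem:probe}(1) to an off-diagonal entry, for the Gaussian probe. With the Paley--Zygmund inequality, it shows that $\|\G_n^{11}\|_F/N$ is small.

Every $u\in\mathcal U$ can be written $u=\G_0^{11}v$ with $v$ real and $\|v\|\le(K+1)/N$. By \eqref{nested}, $\xi=\Re(\G_0-\G_n)v$ is a real element of $\cS_n$, and $\|u-\xi^{(1)}\|$ is small uniformly in $u$. By Lemma \ref{lem:probe}(3), for fixed $n$ the coordinates of $\sqrt N\xi$ in the basis $(\xi_j)$ are bounded in probability, uniformly over the $\xi$ with $\|\xi^{(1)}\|\le2$.

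The empirical law of the entries of $\sqrt N\xi^{(1)}$ is thus the conditional law of a linear function of the first row of $\Psi$, for the vertex probe, with bounded coefficients. By Lemma \ref{lem:probe}(2), on $\Omega_n$ it is weakly close to $\mathcal N(0,\|\xi^{(1)}\|^2)$, uniformly in $\xi$. Letting $N\to\infty$ and then $n\to\infty$, we find that the empirical law of $\sqrt Nu$ tends weakly to $\mathcal N(0,1)$ in probability, uniformly in $u\in\mathcal U$. Its second moment is exactly one, so the convergence holds in $W_2$. This proves part (2). \qed

\subsection{Proof of Theorem \ref{thmB}}

For an invertible complex symmetric matrix $L$ with $\Im L\le0$, let $\Arg L$ be the sum of the arguments of its eigenvalues, taken in $[-\pi,0]$. It is a continuous function of $L$. If $L^\circ$ is an invertible principal submatrix with Schur complement $K$, then $\Arg L=\Arg L^\circ+\Arg K$. Indeed, the difference lies in $2\pi\mathbb Z$, is continuous along $L-\ii tI$ for $t\ge0$, and tends to zero as $t\to\infty$.

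We have $\Arg L_0=-\pi N\mu_H((-\infty,E_N])$. For the subordination functions of $(\mu_A,\mu_B)$ and $z\in\C^+$,
\[
\int\log(x-\omega_1)\dd\mu_A+\int\log(x-\omega_2)\dd\mu_B+\log m=\int\log(x-z)\,\dd(\mu_A\boxplus\mu_B).
\]
Indeed, both sides have derivative $-m$ by \eqref{sub}, and their difference vanishes at $\ii\infty$. Take imaginary parts and let $z\to E_N$. With $\beta_n=\Arg L_{n-1}-\Arg L_n-\arg m$, we get
\begin{equation}\label{count}
\pi N\big(\mu_H-\mu_A\boxplus\mu_B\big)\big((-\infty,E_N]\big)=-\sum_{n=1}^N\beta_n.
\end{equation}

Deleting $a,b$ from $L_n$, or the new glued pair from $L_{n-1}$, leaves the same matrix. With $g=\G_n|_{\{a,b\}}$, the two Schur complements are $g^{-1}$ and $\one^Tg^{-1}\one-1/m$. Hence
\[
\beta_n=\Arg\big(\one^Tg^{-1}\one-1/m\big)-\Arg(g^{-1})-\arg m,\qquad\big(\one^Tg^{-1}\one-1/m\big)\det g=md.
\]
So $|\beta_n|\le3\pi$, and $\beta_n$ is an argument of $d$.

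When $\eta$ is below a suitable constant, it is the principal argument. To see this, move along $g_t=(1-t)mI+tg$. The convex condition $\Im g_t\ge g_t\diag(y_1,y_2)g_t^*$ holds at $t=1$ by \eqref{ward}, and holds strictly at $t=0$. So $g_t$ is invertible, and both $g_t^{-1}$ and $\one^Tg_t^{-1}\one-1/m$ have nonpositive imaginary part. The corresponding value of $d$ is $(1-tT_{ab})^2-t^2T_{aa}T_{bb}$, which stays close to $1$. The expression for $\beta_n$ is therefore continuous in $t$, and it vanishes at $t=0$.

As $\beta_n$ is bounded, we conclude that for every step, regular or not,
\[
\beta_n=-\Im\big(2T_{ab}+T_{ab}^2+T_{aa}T_{bb}\big)+O\big(|T_{ab}|^3+|T_{ab}||T_{aa}T_{bb}|+|T_{aa}T_{bb}|^2\big).
\]
We have $\E_n\varphi(T_{ab})=\Theta_{12}[\varphi]/n$ and $\E_nT_{aa}T_{bb}=r_1r_2$. Also $4(\Im x)^2=2|x|^2-2\Re x^2$. At a good level, this gives
\[
|\E_n\beta_n|+\Big|\E_n\beta_n^2-\frac1n\Big|\le\frac Cn\big(\sqrt{\zeta_n}+n^{-2\varepsilon}\big),
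\]
and the right side has a bounded sum over $n\le N$.

Let $\tilde\beta_n=\beta_n$ on $\Omega_n$, and otherwise let $\tilde\beta_n=\pm n^{-1/2}$ with an independent fair sign. These variables are bounded, their conditional means sum to $O(1)$, and their conditional variances sum to $\log N+O(1)$. By the martingale central limit theorem, $\sum_n\tilde\beta_n/\sqrt{\log N}\to\mathcal N(0,1)$ in law. On $\Omega_{n_0}$ we have $|\sum_n(\beta_n-\tilde\beta_n)|\le Cn_0$. The theorem follows from \eqref{count} and Proposition \ref{prop:stable}, on letting $N\to\infty$ and then $n_0\to\infty$. \qed

\appendix
\section{A characterization of the matrix Cauchy law}

The group $U(\ell)$ acts on the symmetric unitary matrices by $S\mapsto WSW^T$. Every such matrix can be written $WW^T$. Multiplying $W$ on the right by a real reflection if necessary, we see that the orbits of $SU(\ell)$ are the level sets of the determinant. The $U(\ell)$-invariant law is the circular orthogonal ensemble. It is the image under $R\mapsto S(R)$ of the law with density proportional to $\det(I+R^2)^{-(\ell+1)/2}$, see \cite{Hua}.

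\begin{lemma}\label{lem:app}
\begin{enumerate}
\item Let $\ell\ge4$. A closed subgroup of $U(\ell)$ that contains $O(\ell)$ and a nonreal matrix $W=W_0\oplus I_{\ell-2}$ contains $SU(\ell)$.
\item Let $\ell\ge2$. Under an $SU(\ell)$-invariant law, $1$ is almost surely not an eigenvalue of $S$.
\item Let $R$ be an infinite random real symmetric matrix, with upper left corners $R_\ell$. If the law of $S_\ell=S(R_\ell)$ is $SU(\ell)$-invariant for infinitely many $\ell$, then every $R_\ell$ has density proportional to $\det(I+R_\ell^2)^{-(\ell+1)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The real traceless symmetric matrices form an irreducible representation of $SO(\ell)$. So $\mathfrak{so}(\ell)$ is a maximal subalgebra of $\mathfrak{su}(\ell)$, and it suffices to show that $W\mathfrak{so}(\ell)W^{-1}\ne\mathfrak{so}(\ell)$. If equality held, $WXW^{-1}$ would be real for all $X\in\mathfrak{so}(\ell)$, and $W^TW$ would commute with $\mathfrak{so}(\ell)$. By Schur's lemma it would be scalar, and hence equal to $I$ because of the block $I_{\ell-2}$. Then $W$ would be real.

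(2) Each orbit contains a diagonal matrix without the eigenvalue $1$. So $W\mapsto\det(I-WSW^T)$ is a nonzero real analytic function on the connected group $SU(\ell)$, and its zero set has Haar measure zero.

(3) Write $S_\ell=\left(\begin{smallmatrix}S^\circ&v\\v^T&s\end{smallmatrix}\right)$. Since $I-S_\ell=2\ii(R_\ell+\ii)^{-1}$, the Schur complement formula and Cramer's rule give
\[
S_{\ell-1}=S^\circ+\frac{vv^T}{1-s},\qquad\det S_{\ell-1}=\chi_\ell\det S_\ell,\qquad\chi_\ell=-\frac{1-\bar s}{1-s}.
\]
By the first formula, invariance passes from $\ell$ to $\ell-1$. So it holds for every $\ell$.

By invariance, $s$ is independent of $\det S_\ell$ and has the law of $\sum_jh_j^2$, with $h$ uniform on the unit sphere of $\C^\ell$. Thus $\sqrt\ell\,s$ converges to a nondegenerate rotation invariant complex Gaussian. Fix an integer $k\ne0$, and let $\tilde\chi_\ell$ be an independent copy of $\chi_\ell$. For large $\ell$,
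\[
1-|\E\chi_\ell^k|^2=\tfrac12\E|\chi_\ell^k-\tilde\chi_\ell^k|^2\ge c_k/\ell.
\]
Consequently $|\E(\det S_\ell)^k|\le\prod_{j>\ell}|\E\chi_j^k|=0$. So $\det S_\ell$ is uniform on the circle, and the law of $S_\ell$ is $U(\ell)$-invariant.
\end{proof}

\end{document}
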